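\documentclass{article}
\usepackage[left=3cm,right=3cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbB}{\mathbb B}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\len}{len}

\title{$O(\sqrt T)$ Regret on Every Interval and Instance Optimal Constraint Violation for Constrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

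\begin{document}
\maketitle

\begin{abstract}
Constrained online convex optimization (COCO) is studied for algorithms whose regret is $O(\sqrt T)$ on every interval of time. Gradient descent with projections onto the nested feasible sets is one such algorithm. For every nested family of convex sets, the smallest cumulative constraint violation (CCV) that these algorithms can guarantee is determined, up to factors polynomial in the dimension $d$ and in $\log T$. It is a truncated length of the family in the Hausdorff metric. An algorithm that does not know the family attains this value up to the aspect ratio of the sets, and this loss is unavoidable. Over all instances, the optimal CCV is $\widetilde\Theta(T^{\frac{d-1}{2(d+3)}})$, where the earlier upper bounds were $O(T^{1/3})$ for $d=2$ and $O(\sqrt T)$ for $d\ge3$. With strongly adaptive regret, the optimal CCV is $\widetilde\Theta(T^{\frac{d-1}{d+5}})$. Finally, a family admits $O(1)$ CCV together with $O(\sqrt T)$ static regret if and only if its Hausdorff length is finite.
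\end{abstract}

\section{Introduction}
Constrained online convex optimization (COCO) is a game of $T$ rounds on a convex set $\cX\subset\bbR^d$. In round $t$ an algorithm plays $x_t\in\cX$, and only afterwards learns a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. The actions that are still feasible after round $t$ form the convex set
\[
S_t=\{x\in\cX: g_1(x)\le0,\dots,g_t(x)\le0\},\qquad \cX=S_0\supseteq S_1\supseteq\dots\supseteq S_T\ne\varnothing .
\]
The regret on an interval $I=[s:e]$ and the cumulative constraint violation (CCV) are
\begin{equation}\label{eq:metrics}
\Reg_I=\sum_{t\in I}f_t(x_t)-\min_{x\in S_e}\sum_{t\in I}f_t(x),\qquad
\CCV_{[1:T]}=\sum_{t=1}^T\max\{g_t(x_t),0\}.
\end{equation}
The static regret is $\Reg_{[1:T]}$. Vaze and Sinha \cite{VS25} argued that the CCV should be governed by the geometry of the sets $S_t$, and proved upper bounds of this kind. In this paper we find the geometric quantity that governs it, with matching upper and lower bounds, for algorithms that have small regret on every interval.

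\subsection{Prior Work}
{\bf (A) Universal bounds:} Long term constraints were introduced in \cite{MJY}. For adversarial constraints, $O(\sqrt T)$ static regret was obtained with CCV $O(T^{3/4})$ in \cite{Guo}, and with CCV $O(\sqrt T\log T)$ in \cite{SV24}.

{\bf (B) Geometric bounds:} The algorithm of \cite{VS25} is online gradient descent followed by projection onto $S_t$, which we call OGD+Projection. Its CCV is $O(1)$ when the sets are `nice', for example balls or axis parallel boxes. In general it is bounded in \cite{VS25} through the angles of certain cones that contain the sets. Balasundaram, Mahendran and Vaze showed that its CCV is $O(T^{1/3})$ for $d=2$ \cite{BMV1}, and can be $\Omega(T^{\frac{d-1}{2d}})$ in dimension $d$ \cite{BMV2}. Sarkar and Sinha \cite{SS26} proved the bound $O(\sqrt T)$ for every fixed $d$. They also proved a lower bound of $\Omega(T^{\frac{d-1}{2(d+3)}})$ for all weakly adaptive algorithms, a class described next. Nested convex body chasing \cite{BKLLS,CLW} is applied to COCO in \cite{SC26}.

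\subsection{Adaptive Regret}
An algorithm is {\it weakly adaptive} if its regret is $O(\sqrt T)$ on every interval \cite{HS}. It is {\it strongly adaptive} if its regret on every interval $I$ is $O(\sqrt{|I|})$ up to logarithms \cite{DGS}. OGD+Projection is weakly adaptive (Lemma \ref{lem:ogd}).

Adaptivity has a particular meaning in COCO. When a constraint removes the best action, the benchmark gets worse for all past rounds as well. An algorithm that is judged by static regret alone can use this windfall to ignore the costs for a long time. An adaptive algorithm has to keep optimizing.

\subsection{Limitations of Prior Work}
The instance dependent bound of \cite{VS25} has no matching lower bound, and nice sets are known there only through examples. In the worst case, the bounds above for weakly adaptive algorithms differ by a polynomial factor in every dimension $d\ge2$. In the plane they are $T^{1/10}$ and $T^{1/3}$. By \cite{BMV2}, no analysis of OGD+Projection can reach the smaller exponent.

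\subsection{Main open question}
{\it Given a nested family of convex sets, what is the smallest CCV that is compatible with small regret on every interval, and can it be attained without knowing the family?}

\subsection{Our Contributions}
Throughout, $\widetilde O$ and $\widetilde\Theta$ hide fixed polynomials in $d$ and $\log T$. Suppose that the regret must be at most $R$ on every interval, where $R\ge256\sqrt T$ and the diameter and Lipschitz constant are $1$. For a nested family $\cK$, choose non-overlapping steps along $\cK$ whose Hausdorff lengths $\delta_i$ satisfy $\sum_i\lceil 2R/\delta_i\rceil\le T$. Let $\Gamma(\cK)$ be the supremum of $\sum_i\delta_i$ over these choices.
\begin{itemize}
\item For {\it every} $\cK$, the optimal CCV lies between $\Gamma(\cK)/2$ and $\widetilde O(1+\Gamma(\cK))$ (Theorem \ref{thm:instance}).
\item Algorithm \ref{alg:main}, which does not know $\cK$, has CCV $\widetilde O(\alpha(1+\Gamma(\cK)))$, where $\alpha$ bounds the aspect ratio of the sets (Theorem \ref{thm:universal}). The factor $\alpha$ is necessary (Lemma \ref{lem:alpha}).
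\item With no assumption on the sets, the same algorithm has CCV $\widetilde O((T/R)^{\frac{d-1}{d+3}})$, which is optimal (Theorem \ref{thm:worst}). In particular, the exponent in the lower bound of \cite{SS26} is the correct one in every dimension.
\item The upper and lower bounds extend to strongly adaptive regret, where the optimal CCV is $\widetilde\Theta(T^{\frac{d-1}{d+5}})$. For $d\ge8$, strongly adaptive regret therefore rules out a CCV of $\widetilde O(\sqrt T)$.
\item Even when only static regret is required, $O(1)$ CCV is possible exactly for the families of finite Hausdorff length (Theorem \ref{thm:nice}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Regret & CCV & Applies to\\
\midrule
\cite{SV24} & $O(\sqrt T)$, static & $O(\sqrt T\log T)$ & all instances\\
\cite{VS25} & weakly adaptive & instance dependent & OGD+Projection\\
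\cite{BMV1} & weakly adaptive & $O(T^{1/3})$ & OGD+Projection, $d=2$\\
\cite{SS26} & weakly adaptive & $O(\sqrt T)$ & OGD+Projection, fixed $d$\\
\cite{SS26} & weakly adaptive & $\Omega(T^{\frac{d-1}{2(d+3)}})$ & all algorithms\\
\midrule
{\bf This paper} & weakly or strongly adaptive & $\Omega(\Gamma)$ and $\widetilde O(1+\Gamma)$ & optimum for each family\\
{\bf This paper} & weakly adaptive & $\widetilde\Theta(T^{\frac{d-1}{2(d+3)}})$ & optimum in the worst case\\
{\bf This paper} & strongly adaptive & $\widetilde\Theta(T^{\frac{d-1}{d+5}})$ & optimum in the worst case\\
\bottomrule
\end{tabular}
\caption{Bounds for COCO with convex costs. The quantity $\Gamma$ is given in Definition \ref{def:gamma}.}
\end{table}

\section{COCO Problem}
After playing $x_t$, the algorithm observes a subgradient $\nabla_t$ of $f_t$ at $x_t$, and the set $S_t$. We make the usual assumptions.

\begin{assumption}[Convexity]
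The set $\cX$ is compact and convex with diameter $D$, and all $f_t,g_t$ are convex.
\end{assumption}
\begin{assumption}[Lipschitzness]
All $f_t,g_t$ are $G$-Lipschitz on $\cX$, and $\|\nabla_t\|\le G$.
\end{assumption}
\begin{assumption}[Feasibility]
The set $S_T$ is not empty.
\end{assumption}

We measure lengths in units of $D$, and regret and CCV in units of $GD$. So we take $G=D=1$, and we also take $0\in\cX$. Logarithms are natural, $\bbB$ is the closed unit ball, and $\cP_K$ is the Euclidean projection onto $K$. The support function of $K$ is $h_K$, and its width in a unit direction $u$ is $w_K(u)=h_K(u)+h_K(-u)$. For compact convex sets $U\supseteq V$, the Hausdorff distance is
\[
d_H(U,V)=\max_{z\in U}\dist(z,V)=\max_{\|u\|=1}\big(h_U(u)-h_V(u)\big).
\]
Whenever $x_t\in S_{t-1}$, we have
\begin{equation}\label{eq:viol}
\max\{g_t(x_t),0\}\le\dist(x_t,S_t)\le d_H(S_{t-1},S_t).
\end{equation}

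\begin{definition}
Let $0\le a\le1/2$. An algorithm is $(R,a)$-adaptive if $\Reg_I\le R|I|^a$ for every interval $I\subseteq[1:T]$.
\end{definition}
We always assume that $T\ge2$, and that
\begin{equation}\label{eq:range}
Rm^a\ge256\sqrt{m\log(eT/m)}\quad\text{for }1\le m\le T,\qquad
M:=\frac{T}{R^p}\ge1,\quad\text{where } p:=\frac1{1-a}\in[1,2].
\end{equation}
Up to the logarithm and the constant, the first condition is needed even without constraints. If the second one fails, then every algorithm is $(R,a)$-adaptive. Weak adaptivity is the case $a=0$, $R=256\sqrt T$. Strong adaptivity is the case $a=1/2$, $R=256\sqrt{\log(eT)}$.

\begin{definition}
A chain $\cK$ is a family of non-empty compact convex subsets of $\cX$ that contains $\cX$ and is totally ordered by inclusion. A $\cK$-input is an input with $S_t\in\cK$ for all $t$. We write $\OPT(\cK)$ for the infimum, over algorithms that are $(R,a)$-adaptive on $\cK$-inputs, of the worst CCV on a $\cK$-input.
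\end{definition}
Thus the chain fixes the geometry, while the adversary chooses the costs and the times at which the sets arrive. The algorithms in this definition may be designed for $\cK$.

\begin{rem}
Our lower bounds are stated for deterministic algorithms, which may see all past $f_t,g_t$ in full. They also hold in expectation for randomized algorithms. Indeed, by convexity, playing $\mathbb E x_t$ in place of $x_t$ increases neither the expected regret nor the expected CCV on a fixed input.
\end{rem}

\section{Algorithm from \cite{VS25} and Nice Sets}
OGD+Projection plays $x_{t+1}=\cP_{S_t}\big(\cP_{S_{t-1}}(x_t-\nabla_t/\sqrt t)\big)$. The standard analysis of gradient descent applies to every interval.

\begin{lemma}\label{lem:ogd}
OGD+Projection has $\Reg_I\le\frac32\sqrt T$ for every interval $I$.
\end{lemma}
\begin{proof}
Let $I=[s:e]$ and $x^\star\in S_e$. For $t\le e$, neither projection increases the distance to $x^\star$. Hence $2\ip{\nabla_t}{x_t-x^\star}\le\sqrt t\,(\|x_t-x^\star\|^2-\|x_{t+1}-x^\star\|^2)+1/\sqrt t$. The sum of the right side over $I$ is at most $3\sqrt e$.
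\end{proof}

We first identify the nice families exactly.

\begin{definition}
A descent in $\cK$ is a finite list of pairs $(U_i,V_i)$ of members of $\cK$ with
\[
U_1\supsetneq V_1\supseteq U_2\supsetneq V_2\supseteq\dots\supseteq U_N\supsetneq V_N .
\]
Its gaps are $\delta_i=d_H(U_i,V_i)$. The Hausdorff length $\len(\cK)$ is the supremum of $\sum_i\delta_i$ over all descents.
\end{definition}

\begin{theorem}\label{thm:nice}
Let $\cK$ be a chain.
\begin{enumerate}
\item[(i)] Any algorithm that plays $x_t\in S_{t-1}$ has $\CCV_{[1:T]}\le\len(\cK)$ on $\cK$-inputs.
\item[(ii)] For each $T$, take an algorithm with static regret at most $r(T)=o(T)$ on $\cK$-inputs. Then its worst CCV on a $\cK$-input has limit inferior at least $\len(\cK)$ as $T\to\infty$.
\end{enumerate}
In particular, $O(\sqrt T)$ static regret and $O(1)$ CCV are simultaneously achievable on $\cK$ if and only if $\len(\cK)<\infty$.
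\end{theorem}

So OGD+Projection has bounded CCV on every chain on which any no-regret algorithm does. It remains to find how fast the CCV must grow when $\len(\cK)=\infty$.

\section{A Lower Bound for Every Instance}
To collect a violation of order $\delta$, the adversary draws the algorithm close to a point that is about to be removed. An adaptive algorithm can stay away from that point only for a limited time.

\begin{definition}\label{def:gamma}
The waiting time of a gap $\delta$ is $\tau(\delta)=\lceil(2R/\delta)^p\rceil$. The truncated length of $\cK$ is
\[
\Gamma(\cK)=\sup\Big\{\sum_i\delta_i:\ (\delta_i)\text{ are the gaps of a descent in }\cK,\ \sum_i\tau(\delta_i)\le T\Big\}.
\]
\end{definition}

\begin{lemma}\label{lem:lower}
For every chain, $\OPT(\cK)\ge\Gamma(\cK)/2$.
\end{lemma}
\begin{proof}
{\bf Input:} Fix a descent with $\sum_i\tau(\delta_i)\le T$, and points $z_i\in U_i$ with $\dist(z_i,V_i)=\delta_i$. In phase $i$, let $f_t(x)=\|x-z_i\|$. As long as $\|x_t-z_i\|>\delta_i/2$, let $g_t\equiv0$. In the first round with $\|x_t-z_i\|\le\delta_i/2$, let $g_t=\dist(\cdot,V_i)$ and end the phase. After the last phase, let $f_t\equiv g_t\equiv0$.

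The point $z_i$ is feasible until the last round of phase $i$. Suppose that this phase has not ended after $n=\tau(\delta_i)$ rounds. The regret on these rounds then exceeds $n\delta_i/2\ge Rn^a$, which is impossible. Hence all phases end by time $T$, and phase $i$ causes a violation of at least $\delta_i/2$.
\end{proof}

This phase argument is taken from \cite{SS26}, where it is applied to one particular family of sets. Our main result is that it is tight for every family.

\section{New Algorithm for solving COCO}
The algorithm averages learners that run on blocks of different lengths. Each learner is cut off by the constraints only $O(d\log^2T)$ times, so long blocks cause few violations. The learner of a short block stays away from the boundary, so short blocks cause violations only when the set shrinks by a lot. Set
\[
\epsilon=T^{-2},\qquad H=d\log(2/\epsilon).
\]

\subsection{The Block Learner}
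A block learner has a length $n$ and a regret allowance $\sigma>0$. It runs for at most $n$ consecutive rounds, and observes nested non-empty compact convex sets $C_t\subseteq\cX$. Except in Theorem \ref{thm:instance}, we use $C_t=S_t$. Let $K_t=C_t+\epsilon\bbB\subseteq2\bbB$. For a convex body $K\subseteq2\bbB$ and a temperature $\beta>0$, define
\[
\Phi(v;K,\beta)=-\beta\log\Big(\frac1{\vol(2\bbB)}\int_Ke^{-\ip vy/\beta}\,dy\Big).
\]
This function is smooth and concave in $v$, so the maximizer in Algorithm \ref{alg:block} exists and is unique.

\begin{algorithm}[ht]
\caption{Learner for a block $B$, with parameters $n,\sigma$}\label{alg:block}
\begin{algorithmic}[1]
\State {\bf Initialization:} $L=0$, $\beta=\sigma/H$, $\lambda=\sqrt n$.
\For{$t\in B$}
\State Propose $x_t^B=\arg\max_{x\in\bbR^d}\big\{\Phi(L+\lambda x;K_{t-1},\beta)-\frac\lambda2\|x\|^2\big\}$.
\State Observe $\nabla_t$ and $K_t$, and set $L\gets L+\nabla_t$.
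\State If $x_t^B\notin K_t$, call $t$ a {\it hit} and set $\beta\gets\big(1+\frac1{5H}\big)\beta$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:block} is the dual form of following the regularized leader, where the regularizer is a quadratic plus the entropic barrier of \cite{BE}. The proposal is the mean of a log-concave measure, so a hit removes a constant fraction of the mass. Weighted centroids are used in a similar way in \cite{BKLLS}. The lost mass lowers the regret bound by a multiple of $\beta$, and part of this gain pays for raising $\beta$. The resulting geometric growth plays a role like that of the exponential potential in \cite{SV24}.

\begin{lemma}\label{lem:block}
Let $e$ be the last round of $B$, and let $\Lambda=3nH/\sigma$. Then $x_t^B\in K_{t-1}$ for all $t\in B$, and the following hold.
\begin{enumerate}
\item[(a)] For every $x^\star\in C_e$, we have $\sum_{t\in B}\ip{\nabla_t}{x_t^B-x^\star}\le\sqrt n+\sigma$.
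\item[(b)] The number of hits is at most $10H\log(2+3n/\sigma)$.
\item[(c)] At every hit $t$ there is a unit vector $u$ with
\[
h_{K_{t-1}}(u)-h_{K_t}(u)\ge\frac{w_{K_{t-1}}(u)}{d+1+\Lambda\diam K_{t-1}}.
\]
If moreover $\Lambda\diam K_{t-1}\le1$, then $\vol K_t\le\frac78\vol K_{t-1}$.
\end{enumerate}
\end{lemma}

\subsection{Combining the Blocks}
Let $n_0=\lfloor(R/4)^p/2\rfloor$. The {\it levels} are the numbers $n=2^jn_0\le T$ with $j\ge0$. Let $J\le1+\log_2T$ be their number. At level $n$, split $[1:T]$ into consecutive blocks of length $n$, the last of which may be shorter. There are at most $2T/n$ such blocks. Set
\[
\sigma_n=\frac{Rn^a}{16J},\qquad \eta_n=\min\Big\{\frac12,\sqrt{\frac{\log(eT/n)}n}\Big\},
\]
and write $\eta_B=\eta_n$ for a block $B$ of level $n$. Algorithm \ref{alg:main} combines the learners with the multiplicative rule of \cite{GSE,DGS}.

\begin{algorithm}[ht]
\caption{Adaptive Algorithm for COCO}\label{alg:main}
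\begin{algorithmic}[1]
\State {\bf Input:} $\cX$, $T$, $R$, $a$.
\State {\bf Initialization:} Give each block $B$ of level $n$ the weight $W_B=(n/T)^2$ and a copy of Algorithm \ref{alg:block} with parameters $n,\sigma_n$.
\For{$t=1:T$}
\State Let $y_t=\sum_{B\ni t}\eta_BW_Bx_t^B\big/\sum_{B\ni t}\eta_BW_B$, and play $x_t=\cP_{S_{t-1}}(y_t)$.
\State Observe $\nabla_t$ and $S_t$, and update the learners of the blocks $B\ni t$.
\State For each $B\ni t$, set $W_B\gets W_B\big(1+\frac{\eta_B}2\ip{\nabla_t}{y_t-x_t^B}\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:regret}
Algorithm \ref{alg:main} is $(R,a)$-adaptive. This remains true if the learners of each level $n$ are given nested sets $C_t\subseteq S_t$ with $d_H(S_t,C_t)\le\sigma_n/n$, in place of $S_t$.
\end{lemma}

Since $x_t\in S_{t-1}$, Theorem \ref{thm:nice} shows that Algorithm \ref{alg:main} has $O(1)$ CCV on every nice chain.

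\section{Bounding the CCV on Every Instance}
Let $\mathcal H_n$ be the set of rounds in which a learner of level $n$ is hit. By \eqref{eq:range} we have $R\ge256$, so $3n/\sigma_n\le TJ$. Lemma \ref{lem:block}(b) gives
\begin{equation}\label{eq:hits}
|\mathcal H_n|\le\frac{2ET}n,\qquad\text{where } E=10H\log(2+TJ)=O(d\log^2T).
\end{equation}
At level $n$, the parameter $\Lambda$ of Lemma \ref{lem:block} equals
\begin{equation}\label{eq:Lambda}
\Lambda_n=\frac{48JHn^{1/p}}R\ge3JH\ge d+1,
\end{equation}
where we used $n\ge n_0\ge(R/4)^p/4$.

The point $y_t$ lies in $S_{t-1}+\epsilon\bbB$, so $\|x_t-y_t\|\le\epsilon$. If no learner is hit in round $t$, then $y_t\in S_t+\epsilon\bbB$, and so $\dist(x_t,S_t)\le2\epsilon$. Together with \eqref{eq:viol}, this gives, for both versions of the algorithm in Lemma \ref{lem:regret},
\begin{equation}\label{eq:ccv}
\CCV_{[1:T]}\le1+\sum_{t\in\bigcup_n\mathcal H_n}d_H(S_{t-1},S_t).
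\end{equation}
The next lemma compares such sums with $\Gamma$.

\begin{lemma}\label{lem:group}
Let $Y\ge1$. Suppose that a descent in $\cK$ has at most $2ET/n$ pairs, and that each of its gaps satisfies $(2R/\delta_i)^p\le Yn$. Then $\sum_i\delta_i\le9EY(1+\Gamma(\cK))$.
\end{lemma}
\begin{proof}
If $2Yn>T$, there are at most $4EY$ gaps, and each is at most $1$. Otherwise, split the pairs into groups of size $\lfloor T/(2Yn)\rfloor\ge T/(4Yn)$, the last of which may be smaller. There are at most $8EY+1$ groups. Since $\tau(\delta_i)\le2Yn$, the gaps in each group add up to at most $\Gamma(\cK)$.
\end{proof}

We can now prove the first {\bf main result} of the paper.

\begin{theorem}\label{thm:instance}
For every chain $\cK$,
\[
\tfrac12\Gamma(\cK)\le\OPT(\cK)\le O(d\log^{3+p}T)\,(1+\Gamma(\cK)).
\]
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{lem:lower}. For the upper bound, each level $n$ looks ahead along $\cK$ by the distance $\Delta=\sigma_n/n$. It keeps a reference time $s$, initially $0$, and resets $s\gets t$ whenever $d_H(S_s,S_t)>\Delta$. After this check, it gives its learners the set
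\[
C_t=\bigcap\{K\in\cK: K\subseteq S_s,\ d_H(S_s,K)\le\Delta\}.
\]
The set $S_t$ takes part in this intersection, so $C_t\subseteq S_t$. For $z\in S_s$, the sets $K\cap(z+\Delta\bbB)$ are nested, compact and non-empty, so they have a common point. Hence $d_H(S_t,C_t)\le d_H(S_s,C_t)\le\Delta$. At a reset, $S_t$ is contained in every set of the previous intersection, because $\cK$ is totally ordered. Hence the $C_t$ are nested, and Lemma \ref{lem:regret} shows that the algorithm is $(R,a)$-adaptive.

The set $C_t$ changes only at resets, so every $t\in\mathcal H_n$ is a reset. Associate with it the pair $(S_s,S_t)$, where $s$ is the previous reference time. These pairs form a descent. Each gap is at least $d_H(S_{t-1},S_t)$, and exceeds $\Delta=R/(16Jn^{1/p})$. By \eqref{eq:hits}, Lemma \ref{lem:group} applies with $Y=(32J)^p$. Summing over the $J$ levels in \eqref{eq:ccv} completes the proof.
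\end{proof}

Knowledge of $\cK$ was used only to make sure that hits correspond to large gaps. If the sets are not thin, Lemma \ref{lem:block}(c) guarantees this. We say that $K$ has aspect ratio at most $\alpha\ge1$ if $\diam K\le\alpha\, w_K(u)$ for all unit vectors $u$. For example, if $S_T$ contains a ball of radius $r$, then every $S_t$ has aspect ratio at most $1/(2r)$.

\begin{theorem}\label{thm:universal}
Suppose that all $S_t$ have aspect ratio at most $\alpha$. Then Algorithm \ref{alg:main}, which knows neither the future sets nor $\alpha$, has
\[
\CCV_{[1:T]}=\widetilde O\big(\alpha^p\,(1+\Gamma(\{S_0,\dots,S_T\}))\big).
\]
In particular, its CCV is $\widetilde O(\alpha^p(1+\OPT(\cK)))$ for every chain $\cK$ that contains these sets.
\end{theorem}
\begin{proof}
Call a hit $t\in\mathcal H_n$ small if $\Lambda_n\diam K_{t-1}\le1$. We have $\log(\vol K_0/\vol K_T)\le H$. By Lemma \ref{lem:block}(c), at most $8H$ rounds contain a small hit, and they contribute at most $8H$ to \eqref{eq:ccv}.

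Adding $\epsilon\bbB$ preserves Hausdorff distances and does not increase the aspect ratio. For any other hit $t\in\mathcal H_n$, Lemma \ref{lem:block}(c) therefore gives
\[
d_H(S_{t-1},S_t)\ge\frac{w_{K_{t-1}}(u)}{(d+2)\Lambda_n\diam K_{t-1}}\ge\frac1{(d+2)\alpha\Lambda_n}.
\]
By \eqref{eq:hits} and \eqref{eq:Lambda}, Lemma \ref{lem:group} applies to the pairs $(S_{t-1},S_t)$ with $Y=(96(d+2)JH\alpha)^p$. Summing over the levels gives the claim.
\end{proof}

For $a=0$, the linear dependence on $\alpha$ cannot be improved. It is the price of not knowing the chain.

\begin{lemma}\label{lem:alpha}
Let $a=0$, $d=5$, $\alpha\ge2$ and $M\ge C\alpha^{10}$, where $C$ is a large absolute constant. There is a set $\cX$ on which every $(R,0)$-adaptive algorithm has an input such that all $S_t$ have aspect ratio at most $3\alpha$, and
\[
\CCV_{[1:T]}=\Omega\big(\alpha\,(1+\Gamma(\{S_0,\dots,S_T\}))\big).
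\]
\end{lemma}

\section{Worst Case Instances}
We now drop all assumptions on the sets. Let $d\ge2$ and $k=(d+1)/2$. Two geometric facts are needed. The first says that although a chain can have infinite length, its $k$-variation is bounded.

\begin{lemma}\label{lem:variation}
For non-empty compact convex sets $K_0\supseteq\dots\supseteq K_T$ in $\bbR^d$,
\[
\sum_{t=1}^Td_H(K_{t-1},K_t)^k\le(16\diam K_0)^k .
\]
\end{lemma}

For $d=2$, an estimate with this exponent underlies \cite{BMV1}. Our proof looks at the sets from distant points, as in Dudley's work on metric entropy \cite{Dudley}. The second fact is an affine invariant version, which handles thin sets.

\begin{lemma}\label{lem:relative}
Let $K_0\supseteq\dots\supseteq K_T$ be convex bodies with $\log(\vol K_0/\vol K_T)\le H$, and let $\kappa>0$. There are at most $2H(32d^2/\kappa)^k$ rounds $t$ in which $h_{K_{t-1}}(u)-h_{K_t}(u)\ge\kappa\, w_{K_{t-1}}(u)$ for some unit vector $u$.
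\end{lemma}

These lemmas give the second {\bf main result}.

\begin{theorem}\label{thm:worst}
Let $d\ge2$ and $M=T/R^p$. On every input, Algorithm \ref{alg:main} is $(R,a)$-adaptive and has
\[
\CCV_{[1:T]}=\widetilde O\Big(M^{\frac{d-1}{d+1+2p}}\Big).
\]
Conversely, if $\cX$ is a ball and $M\ge2^{33}$, then every $(R,a)$-adaptive algorithm has CCV at least $2^{-17}M^{\frac{d-1}{d+1+2p}}$ on some input.
\end{theorem}

For weak adaptivity, $p=1$ and $M=\Theta(\sqrt T)$, so the optimal CCV is $\widetilde\Theta(T^{\frac{d-1}{2(d+3)}})$. This is $o(\sqrt T)$ in every fixed dimension, and polynomially smaller than the lower bound of \cite{BMV2} for OGD+Projection. For strong adaptivity, $p=2$ and the optimal CCV is $\widetilde\Theta(T^{\frac{d-1}{d+5}})$. The constant in the lower bound does not depend on $d$, so strong adaptivity forces a CCV of $\Omega(T/\log T)$ once $d\ge\log T$.

\begin{rem}
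These polynomial rates are caused by the requirement on subintervals. By Lemma \ref{lem:block}, a single block learner with $n=T$ and $\sigma=\sqrt T$, projected onto $S_{t-1}$, has $O(\sqrt T)$ static regret and $O(d\log^2T)$ CCV.
\end{rem}

\section{Conclusions}
When the regret has to be small on every interval, the CCV of a nested family is governed by its truncated Hausdorff length $\Gamma$. This quantity is a lower bound for every algorithm, and it is attained up to factors polynomial in $d$ and $\log T$. Its worst case value gives the optimal exponent in every dimension, for both weak and strong adaptivity.

We have not determined the factors hidden in $\widetilde O$. We have shown that the power of $\alpha$ in Theorem \ref{thm:universal} is optimal only for $a=0$. Our analysis also treats the integrals in Algorithm \ref{alg:block} as exact, and it would be useful to obtain the same guarantees with only a few projections per round.

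\section{Proof of Theorem \ref{thm:nice}}
\begin{proof}
Part (i) follows by summing \eqref{eq:viol}.

For part (ii), we may assume $r(T)\ge0$. Fix a descent with $N$ pairs, points $z_i\in U_i$ with $\dist(z_i,V_i)=\delta_i$, and $\xi>0$. Use the input of Lemma \ref{lem:lower}, except that phase $i$ ends when $\|x_t-z_i\|\le\xi$. Define
\[
m_0=0,\qquad n_i=\lfloor(r(T)+m_{i-1})/\xi\rfloor+1,\qquad m_i=m_{i-1}+n_i .
\]
For fixed $N$ and $\xi$ we have $m_N=O(r(T)+1)$, so $m_N\le T$ for large $T$.

Suppose that $i$ is the first phase that does not end within $n_i$ rounds. Stop it after $n_i$ rounds, and let $f_t\equiv g_t\equiv0$ from then on. Then $z_i\in S_T$. Each earlier round contributes at least $-1$ to the regret against $z_i$. The static regret is therefore at least $\xi n_i-m_{i-1}>r(T)$, a contradiction. Hence all phases end, and the CCV is at least $\sum_i(\delta_i-\xi)$. Now let $\xi\to0$ and take the supremum over descents.

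The last claim follows from (i), (ii) and Lemma \ref{lem:ogd}.
\end{proof}

\section{Proof of Lemma \ref{lem:block}}
We use Gr\"unbaum's inequality for log-concave measures.

\begin{theorem}[{\cite[Lemma 5.12]{LV}}]\label{thm:grunbaum}
If a probability measure on $\bbR^d$ has a log-concave density, then every closed half-space that contains its mean has measure at least $\exp(-1)$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:block}]
We start with two properties of $\Phi$. If $Z$ is uniform on $K$, then
\[
\Phi(v;K,\beta)=\beta\log\frac{\vol(2\bbB)}{\vol K}-\log\Big(\mathbb E\exp(-\ip vZ/\beta)\Big)^\beta .
\]
By the monotonicity of $L^q$ norms, $\Phi$ is non-decreasing in $\beta$. Next, if $x^\star+\epsilon\bbB\subseteq K$, we restrict the integral to this ball and use Jensen's inequality to get
\begin{equation}\label{eq:softmin}
\Phi(v;K,\beta)\le\ip v{x^\star}+\beta H .
\end{equation}

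Let $L_t,\beta_t$ be the values at the start of round $t$. Put $v_t=L_t+\lambda x_t^B$ and
\[
\Psi_t=\max_x\Big\{\Phi(L_t+\lambda x;K_{t-1},\beta_t)-\frac\lambda2\|x\|^2\Big\}.
\]
Let $\mu_t$ be the probability measure on $K_{t-1}$ with density proportional to $\exp(-\ip{v_t}y/\beta_t)$. The first order condition for the maximum says that $x_t^B$ is the mean of $\mu_t$. In particular, $x_t^B\in K_{t-1}$.

If $t$ is a hit, some closed half-space contains $x_t^B$ and misses $K_t$. Theorem \ref{thm:grunbaum} then gives $\mu_t(K_t)\le1-\exp(-1)\le\exp(-0.45)$. Hence, in every round,
\[
\Phi(v_t;K_t,\beta_{t+1})\ge\Phi(v_t;K_t,\beta_t)\ge\Phi(v_t;K_{t-1},\beta_t)+0.45\,\beta_t\mathbf 1\{t\text{ is a hit}\}.
\]
In the definition of $\Psi_{t+1}$, take $x=x_t^B-\nabla_t/\lambda$, so that $L_{t+1}+\lambda x=v_t$. This gives
\begin{equation}\label{eq:step}
\Psi_{t+1}\ge\Psi_t+\ip{\nabla_t}{x_t^B}-\frac1{2\lambda}+0.45\,\beta_t\mathbf 1\{t\text{ is a hit}\}.
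\end{equation}
In the first round of $B$ we have $\Psi_t\ge0$, as the choice $x=0$ shows. After the last round, \eqref{eq:softmin} gives, for $x^\star\in C_e$,
\[
\Psi_{e+1}\le\ip{L_{e+1}}{x^\star}+\frac\lambda2+\beta_{e+1}H .
\]
Let $\Sigma$ be the sum of $\beta_t$ over all hits. The update rule gives $\beta_{e+1}H=\sigma+\Sigma/5$. Summing \eqref{eq:step}, we obtain
\begin{equation}\label{eq:bank}
\sum_{t\in B}\ip{\nabla_t}{x_t^B-x^\star}\le\sqrt n+\sigma-\frac\Sigma4 .
\end{equation}
This proves (a).

The left side of \eqref{eq:bank} is at least $-2n$, so $\Sigma\le12n+4\sigma$. If there are $N$ hits, then
\[
\Big(1+\frac1{5H}\Big)^N=\frac{\beta_{e+1}H}\sigma=1+\frac\Sigma{5\sigma}\le2+\frac{3n}\sigma .
\]
Since $\log(1+z)\ge z/2$ on $[0,1]$, this proves (b).

For (c), let $t$ be a hit, and write $K=K_{t-1}$ and $\theta=-v_t/\beta_t$. Then $\|\theta\|\le(n+2\sqrt n)H/\sigma\le\Lambda$. Choose a unit vector $u$ with $\ip u{x_t^B}>h_{K_t}(u)$. The affine function $\ell(y)=h_K(u)-\ip uy$ is non-negative on $K$, and $\ell(c)=w_K(u)$ for some $c\in K$. For $0\le s<1$ we have $(1-s)K+sc\subseteq K$. Hence
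\[
\int_K\ell(y)\exp\ip\theta y\,dy\ge(1-s)^d\int_K\ell\big(y+s(c-y)\big)\exp\ip\theta{y+s(c-y)}\,dy,
\]
with equality at $s=0$. Differentiating at $s=0$ gives, for $Z\sim\mu_t$,
\[
0\ge\mathbb E\big[\ell(c)-(d+1)\ell(Z)+\ell(Z)\ip\theta{c-Z}\big]\ge w_K(u)-(d+1+\Lambda\diam K)\,\ell(x_t^B).
\]
Since $h_K(u)-h_{K_t}(u)\ge\ell(x_t^B)$, the first claim of (c) follows.

Finally, suppose that $\Lambda\diam K\le1$. Then the density of $\mu_t$ is at most $\exp(1)/\vol K$. As $\mu_t(K\setminus K_t)\ge\exp(-1)$, we get $\vol(K\setminus K_t)\ge\exp(-2)\vol K\ge\frac18\vol K$.
\end{proof}

\section{Proof of Lemma \ref{lem:regret}}
\begin{proof}
Let $r_t^B=\frac12\ip{\nabla_t}{y_t-x_t^B}$. Both points lie in $\cX+\epsilon\bbB$, which has diameter at most $2$. So $|r_t^B|\le1$, and the weights stay positive. The definition of $y_t$ gives $\sum_{B\ni t}\eta_BW_Br_t^B=0$. Hence the total weight of all blocks never changes, and it is at most $\sum_n(2T/n)(n/T)^2\le4$.

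Fix a block $B$ of level $n$, and let $l_n=1+\log(T/n)$. We use $W_B\le4$ at the end of the block, together with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. This gives
\[
\sum_{t\in B}r_t^B\le\frac{2l_n}{\eta_n}+\eta_nn .
\]
If $\eta_n<1/2$, the right side equals $3\sqrt{nl_n}$. Otherwise $l_n\ge n/4$, and the left side is at most $n\le2\sqrt{nl_n}$.

Now let $I=[s:e]\supseteq B$ and $x^\star\in S_e$. The point $x^\star$ is within $\sigma_n/n$ of the last set $C_t$ given to the learner of $B$. Recall also that $\|x_t-y_t\|\le\epsilon$. By convexity and Lemma \ref{lem:block}(a),
\begin{equation}\label{eq:blockregret}
\sum_{t\in B}\big(f_t(x_t)-f_t(x^\star)\big)\le n\epsilon+6\sqrt{nl_n}+\sqrt n+2\sigma_n\le8\sqrt{nl_n}+2\sigma_n .
\end{equation}

Let $m=|I|$. Remove fewer than $n_0$ rounds from each end of $I$ so that what remains is a union of blocks of length $n_0$. By the usual dyadic decomposition, what remains is a disjoint union of at most two blocks from each level $n\le m$. There are three contributions to the regret.
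\begin{itemize}
\item The removed rounds contribute at most $\min\{m,2n_0\}\le m^a(2n_0)^{1/p}\le Rm^a/4$.
\item The terms $2\sigma_n$ in \eqref{eq:blockregret} contribute at most $4J\cdot Rm^a/(16J)=Rm^a/4$.
\item The function $nl_n$ is increasing on $(0,T]$. By \eqref{eq:range}, the remaining terms contribute at most
\[
16\sqrt{ml_m}\sum_{i\ge0}2^{-i/2}\sqrt{1+i}\le128\sqrt{ml_m}\le Rm^a/2 .
\]
\end{itemize}
Thus $\Reg_I\le Rm^a$.
\end{proof}

\section{Proof of Lemma \ref{lem:alpha}}
\begin{proof}
We build a set whose diameter is between $1$ and $3$. Rescaling it to diameter $1$ affects only the constants.

Let $w=1/\alpha$ and $\delta=C'M^{-2/5}$, where $C'$ is a large absolute constant. If $C$ is large enough, then $\delta\le1/4$. Take a maximal set of unit vectors $z_1,\dots,z_N\in\bbR^4$ with $\ip{z_i}{z_j}\le1-\delta$ for $i\ne j$. By the usual volume argument, $N=\Theta(\delta^{-3/2})$. Write points of $\bbR^5$ as $(x,y)\in\bbR^4\times\bbR$, and let $\cX$ be the convex hull of the points $(0,\pm w)$ and $(z_i,\pm w\delta)$.

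{\bf Input:} In phase $i$ the cost is $\|x-z_i\|$. No new constraint arrives until the algorithm plays a point $(x,y)$ with $\|x-z_i\|\le\delta/4$. We then delete $(z_i,w\delta)$ if $y\ge0$, and $(z_i,-w\delta)$ otherwise. The constraint of this round is the distance to the convex hull of the remaining points. By adaptivity, each phase lasts $O(R/\delta)$ rounds. So all phases end within $O(R\delta^{-5/2})\le T$ rounds if $C'$ is large.

{\bf Violation:} By symmetry, assume $y\ge0$. Consider the linear function $(x',y')\mapsto y'+2w\ip{z_i}{x'}$, whose norm is at most $\sqrt2$. It is at most $2w-w\delta$ at every remaining point, and at least $2w-w\delta/2$ at $(x,y)$. So each phase causes a violation of at least $w\delta/3$. The CCV is therefore $\Omega(w\delta^{-1/2})=\Omega(wM^{1/5})$.

{\bf Aspect ratio:} Every $S_t$ contains $(0,\pm w)$, and one of $(z_i,\pm w\delta)$ for each $i$. By the maximality of the $z_i$, its support function in a unit direction $(v,s)$ is at least $\max\{w|s|,(1-\delta)\|v\|-w\delta\}\ge w/2$. Hence its aspect ratio is at most $3\alpha$.

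{\bf Truncated length:} Any two of the sets $S_t$ are within Hausdorff distance $2w\delta$. So every gap has waiting time at least $R/(w\delta)$, and at most $Mw\delta$ gaps fit into $T$ rounds. Thus $\Gamma\le2Mw^2\delta^2=O(w^2M^{1/5})$. As $w^2M^{1/5}\ge1$, the CCV is $\Omega(\alpha(1+\Gamma))$.
\end{proof}

\section{Proofs of Lemma \ref{lem:variation} and Lemma \ref{lem:relative}}
\begin{proof}[Proof of Lemma \ref{lem:variation}]
We may assume that $\diam K_0=1$ and $0\in K_0$. Let $\omega_j$ be the volume of the unit ball of $\bbR^j$, and define
\[
F(K)=\int_{4\bbB}\dist(y,K)\,dy .
\]
The integrand grows as $K$ shrinks, and $F(K_T)-F(K_0)\le4^d\omega_d$.

Suppose that $\delta=d_H(K_{t-1},K_t)>0$. Take $z\in K_{t-1}$ with $\dist(z,K_t)=\delta$, and let $u=(z-\cP_{K_t}(z))/\delta$. Then $\ip u{z-b}\ge\delta$ for all $b\in K_t$. Consider the cylinder of points
\[
y=z+su+v,\qquad 1\le s\le2,\quad v\perp u,\quad\|v\|\le\sqrt\delta .
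\]
It lies in $4\bbB$ and has volume $\omega_{d-1}\delta^{(d-1)/2}$. On it we have
\[
\dist(y,K_t)\ge s+\delta,\qquad \dist(y,K_{t-1})\le\sqrt{s^2+\delta}\le s+\delta/2 .
\]
Hence $F(K_t)-F(K_{t-1})\ge\frac12\omega_{d-1}\delta^k$. We sum over $t$ and use $\omega_d\le2\omega_{d-1}$. This bounds the sum in the lemma by $4^{d+1}=16^k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relative}]
Group the rounds $t$ by the value of $\lfloor\log_2(\vol K_0/\vol K_{t-1})\rfloor$. Since $H\ge2$, there are at most $2H$ groups, and each is an interval. Fix a group, and let $K$ be the body at its start. Then $\vol K_{t-1}\ge\frac12\vol K$ throughout the group.

The condition in the lemma is affine invariant. By John's theorem \cite{John}, every convex body has an affine image between $\bbB$ and $d\bbB$. So we may assume that $\bbB\subseteq K\subseteq d\bbB$.

Let $A$ be the largest $(d-1)$-volume of a section of $K$ orthogonal to $u$. The body $K$ contains two cones over this section whose heights add up to $w_K(u)\ge2$. So $\vol K\ge2A/d$. On the other hand, $\vol K_{t-1}\le A\,w_{K_{t-1}}(u)$. It follows that $w_{K_{t-1}}(u)\ge1/d$.

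Every round counted in the lemma therefore has $d_H(K_{t-1},K_t)\ge\kappa/d$ in these coordinates. Since $\diam K\le2d$, Lemma \ref{lem:variation} allows at most $(32d^2/\kappa)^k$ such rounds in the group.
\end{proof}

\section{Proof of Theorem \ref{thm:worst}}
\begin{proof}
Note that $\frac{d-1}{d+1+2p}=\frac{k-1}{k+p}$. Adaptivity is Lemma \ref{lem:regret}.

{\bf Upper bound:} Fix a level $n$, and let $m=n/R^p$. By \eqref{eq:hits}, $|\mathcal H_n|\le2EM/m$.

For a second bound, recall that $\diam K_{t-1}\le2$. By Lemma \ref{lem:block}(c) and \eqref{eq:Lambda}, every $t\in\mathcal H_n$ satisfies the condition of Lemma \ref{lem:relative} with $\kappa=1/(3\Lambda_n)$. Hence $|\mathcal H_n|\le2H(Qm^{1/p})^k$, where $Q=4608d^2JH$.

We have $H\le E$. Taking a weighted geometric mean of the two bounds gives
\[
|\mathcal H_n|\le2E\Big(\frac Mm\Big)^{\frac k{k+p}}\big(Q^km^{k/p}\big)^{\frac p{k+p}}\le2EQ^pM^{\frac k{k+p}} .
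\]
So the number of rounds that contain a hit is at most $N=2JEQ^pM^{\frac k{k+p}}$. By \eqref{eq:ccv}, H\"older's inequality and Lemma \ref{lem:variation},
\[
\CCV_{[1:T]}\le1+16N^{1-1/k}\le1+32JEQ^pM^{\frac{k-1}{k+p}} .
\]

{\bf Lower bound:} We use a layered packing of spheres, as in \cite{SS26}. Let $\cX=\frac12\bbB$ and $\delta=\frac1{16}M^{-1/(k+p)}$. Consider the spheres of radii $\frac12,\frac12-\delta,\frac12-2\delta,\dots$ that are at least $\frac14$. There are at least $1/(4\delta)$ of them. On each, take a maximal set of points with pairwise distances at least $\sqrt\delta$.

On a sphere of radius $r\ge1/4$, the points within distance $\sqrt\delta$ of a given point form a cap of normalized measure at most $(\sqrt\delta/r)^{d-1}\le(16\delta)^{(d-1)/2}$. By maximality, the caps around the chosen points cover the sphere. So the total number $N$ of chosen points is at least $(16\delta)^{-k}=M^{k/(k+p)}$.

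List the points as $z_1,\dots,z_N$ in order of non-increasing norm. For $i\le N+1$, let $U_i$ be the convex hull of $\frac18\bbB$ and $z_i,\dots,z_N$. Put $u_i=z_i/\|z_i\|$. A later point $z_j$ on the same sphere as $z_i$ satisfies
\[
\ip{u_i}{z_j}=\|z_i\|-\frac{\|z_i-z_j\|^2}{2\|z_i\|}\le\|z_i\|-\delta .
\]
The same bound holds for points on smaller spheres and for points of $\frac18\bbB$. Hence $d_H(U_i,U_{i+1})\ge\delta$. Each of these gaps has waiting time at most
\[
\tau(\delta)\le2(2R/\delta)^p\le2^{11}\,T M^{-k/(k+p)} .
\]
Thus the first $\lfloor2^{-11}M^{k/(k+p)}\rfloor$ pairs $(U_i,U_{i+1})$ are allowed in Definition \ref{def:gamma}. Since $M\ge2^{33}$ and $k/(k+p)\ge1/3$, their number is at least $2^{-12}M^{k/(k+p)}$. So the chain $\{\cX,U_1,\dots,U_{N+1}\}$ has a descent within the time budget whose gaps add up to at least $2^{-16}M^{\frac{k-1}{k+p}}$. The input of Lemma \ref{lem:lower} forces a CCV of at least half this value.
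\end{proof}

\end{document}
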